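# Active Set Ordering at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In active set ordering, a learner evaluates a blackbox function on $n$ inputs and repeatedly predicts which $k$ of them have the largest values. Nguyen et al. bounded the cumulative regret of these predictions by $\mathcal O(\sqrt{T\beta_T\gamma_T})$, where $\gamma_T$ is the maximum information gain and $\beta_T\asymp\gamma_T+\log(1/\delta)$. For every kernel, we replace $\beta_T$ by $L/\log L$, where $L=\log(1/\delta)+\min\{\log(1+n/\gamma_T),\gamma_T/\log\gamma_T\}$. One algorithm achieves this for all $k$ simultaneously. After a refinement for small domains, the bound matches a lower bound over kernels up to an absolute constant, jointly in $T,\gamma_T,n,k$ and $\delta\ge e^{-\gamma_T}$. For Matérn kernels, we obtain the minimax regret $\Theta(T^{(\nu+d)/(2\nu+d)})$ for every smoothness $\nu$ and every $k$. For the squared exponential kernel, the minimax regret at the hardest $k$ is $\Theta(\sqrt{T(\log T)^d/(\log\log T)^{d-1}})$.

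## 1 Introduction

When measurements are costly and noisy, a practitioner may want the $k$ most polluted sites of a field, rather than the single worst site or a complete map. Nguyen et al. [19] formalized this task as *active set ordering*, which contains *Bayesian optimization* (BO) as the case $k=1$. Their main result [19, Theorem 4.4] bounds the regret of their *mean prediction* (MP) algorithm by $\mathcal O(\sqrt{T\beta_T\gamma_T})$, which is of order $\gamma_T\sqrt T$ at fixed confidence. This is not sublinear for Matérn kernels with $\nu\le d/2$. For the *squared exponential* (SE) kernel, they leave a gap of a power of $\log T$ [19, Remark 4.6].

Existing tools close part of this gap. If the sampling inputs are chosen in advance, by maximum variance [23] or by experimental design [5], a union bound over the domain gives regret $\mathcal O(\sqrt{T\gamma_T\log(n/\delta)})$. See [14] for other exploration rules, and [17] for the limits of fixed designs in linear models. For independent arms, top-$k$ selection has sample complexity of order $n\epsilon^{-2}\log(k/\delta)$ when $k\le n/2$ [6, 12, 13]. The sharpest kernel results we know concern $k=1$ and the regret of the sampling inputs. Ma and Scarlett [16] obtain $\Theta(\sqrt{T\gamma_T})$ for Matérn kernels with $\nu<2$. They leave a factor $\sqrt{\log T}$ for $\nu\ge2$ and for the SE kernel (see also [10]).

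Ordering seems to need the union bound, since one badly estimated input can spoil the prediction. Our main contribution is to show how much of its cost adaptive sampling can remove. We compare posterior means at many regularization levels and re-evaluate the inputs where they disagree. This gives a bound that holds for all $k$ at once (Sec. 3). We then add a procedure for a given $k$, and prove that the combined bound is optimal in the worst case over kernels (Sec. 4). Finally, we derive minimax rates for the Matérn and SE kernels (Sec. 5). We keep the problem and the regret of [19], but our guarantees are for new sampling strategies, not for MP.

## 2 Preliminaries and Problem Statement

### 2.1 Top-k set

Let $f:\mathcal X\to\mathbb R$ with $|\mathcal X|=n\ge2$. Let $1\le k<n$ and $k_*\triangleq\min\{k,n-k\}$. A *top-$k$ set* of a function consists of $k$ inputs with the largest values, and $\mathcal S(k)$ is a fixed top-$k$ set of $f$. At iteration $t$, the learner predicts a set $S_t$ of size $k$, selects $x_t\in\mathcal X$, and observes $y_t=f(x_t)+\zeta_t$. As in [19], the regret is

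$$r(S)\triangleq\max\Big(0,\max_{x\in S,\,x'\notin S}f(x')-f(x)\Big),\qquad R_{T,k}\triangleq\sum_{t=1}^Tr(S_t).$$

If $S\ne\mathcal S(k)$, the maximum of $f$ outside $S$ is attained in $\mathcal S(k)$. Hence every top-$k$ set $S$ of an estimate $\hat f$ satisfies

$$r(S)\le2\max_{x\in S\cup\mathcal S(k)}|\hat f(x)-f(x)|.\tag{1}$$

### 2.2 Gaussian Process

Let $\kappa$ be a known positive semidefinite kernel with $\kappa(x,x)\le1$, and let $\phi_x\triangleq\kappa(\cdot,x)$. We assume that $\|f\|\le1$ in its *reproducing kernel Hilbert space* (RKHS), so $r\le2$. The noise variables $\zeta_t$ are independent $\mathcal N(0,1)$. A norm bound $B$ and noise level $\sigma$ reduce to this case by dividing the observations by $\max\{B,\sigma\}$ and adding noise. Our upper bounds are then multiplied by $\max\{B,\sigma\}$.

A *design* is a sequence $x_1,\dots,x_m$ of inputs, with repetitions allowed. Write $A\triangleq\sum_i\phi_{x_i}\phi_{x_i}^\top$. The maximum information gain and the maximum effective dimension are the following maxima over designs of size $m$:

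$$\gamma_m\triangleq\max\tfrac12\log\det(I+A),\qquad D_m\triangleq\max\operatorname{tr}A(I+A)^{-1}\le n.$$

For integers $j\ge0$, let

$$V_j\triangleq2^jI+A,\qquad\mu_j\triangleq V_j^{-1}\sum_i\phi_{x_i}y_i,\qquad v_j(x)\triangleq\phi_x^\top V_j^{-1}\phi_x .$$

Thus $\mu_j$ is the *Gaussian process* posterior mean computed with noise variance $2^j$. Its error is $\mu_j-f=b_j+\xi_j$, with bias $b_j\triangleq-2^jV_j^{-1}f$ and noise $\xi_j\triangleq V_j^{-1}\sum_i\phi_{x_i}\zeta_i$. Conditionally on a design chosen independently of the noise,

$$b_j(x)^2\le2^jv_j(x),\qquad \xi_j(x)\text{ is centered Gaussian with variance at most }v_j(x).\tag{2}$$

These follow from Cauchy–Schwarz, $V_j\succeq2^jI$ and $V_j\succeq A$.

Throughout, $0<\delta\le1/40$ and $\lambda\triangleq\log(1/\delta)$. The *minimax regret* $\mathfrak R(\kappa,\mathcal X)$ is the infimum of those $\rho$ for which some algorithm, knowing $T,k,\delta$, achieves $P(R_{T,k}>\rho)\le\delta$ for all $\|f\|\le1$. The positive constants $c,C$ may change from line to line. They are absolute, except in Sec. 5 and Appendix F.

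## 3 Active Set Ordering: All $k$ at Once

### 3.1 Regret

For $\gamma\ge3$, define

$$L\triangleq\log\frac1\delta+\min\Big\{\log\Big(1+\frac n\gamma\Big),\frac{\gamma}{\log\gamma}\Big\},\qquad\Psi\triangleq\min\Big\{\frac{\gamma L}{\log L},\ \gamma+nL\Big\}.$$

Our target is regret $\mathcal O(\sqrt{T\Psi})$. We work in epochs. For $b=1,2,4,\dots$, we run a procedure with a budget of $b$ evaluations during iterations $b,\dots,2b-1$. We predict with its output during iterations $2b,\dots,4b-1$. Unused evaluations are discarded, and the first prediction is arbitrary.

**Lemma 3.1.** *Consider a loss with values in $[0,2]$. Suppose that the output of every epoch with $b\le T$ satisfies*

$$P\big(\text{loss}>u\sqrt{\Phi/b}\big)\le\delta/(2u^2)\quad\text{for all }u\ge1.\tag{3}$$

*Then the cumulative loss up to $T$ is at most $2+17\sqrt{T\Phi}$ with probability at least $1-\delta$.*

The proof is in Appendix A. Condition (3) is automatic when $\Phi\ge4b$, so budgets below a constant need no treatment.

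### 3.2 Prediction

We use the whole family $(\mu_j)$. The next lemma gives a single design on which the noise of these estimates decreases with $j$ (proof in Appendix A).

**Lemma 3.2.** *Let $Y\subset\mathcal X$ be nonempty and $m\ge1$.*

*(a) Some design of size $m$ in $Y$ has $(j+1)v_j(x)\le8\gamma_m/m$ for all $x\in Y$ and $j\ge0$.*

*(b) Some design of size $m$ in $Y$ has $v_0(x)\le2D_m/m$ for all $x\in Y$.*

Our default prediction is $\mu_J$ for a level $J$ of order $\log\gamma$. Its noise is small everywhere, but its bias can be large at a few inputs. To find such an input, consider the last level $j$ before its bias becomes large. Only about $2^jn/\gamma$ inputs belong to level $j$. The factor $j+1$ in Lemma 3.2(a) pays for the factor $2^j$ in a union bound over them. So these inputs show a large value of $|\mu_j-\mu_J|$.

### 3.3 Sampling Strategy

Let $|Y|\le M$ and $\gamma\ge\max\{\gamma_m,1\}$. Call an integer $p\ge4$ *admissible* if $M\le\gamma2^p$ or $p\log_2p\ge\gamma$. Set

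$$j_0\triangleq\lfloor\log_2p\rfloor,\quad J\triangleq\lfloor\tfrac14\log_2\gamma\rfloor,\quad N_j\triangleq\lceil\gamma2^{-j}\rceil,\quad\epsilon^2\triangleq\frac{512}{m}\Big(\gamma+p\min\Big\{M,\frac{\gamma}{\log_2p}\Big\}\Big).$$

Let $\mathrm{Top}_N(Z;g)$ denote a top-$N$ set of $g$ in $Z$, or all of $Z$ if $|Z|\le N$.

---
**Algorithm 1** Mean Prediction with Re-evaluation

**Require:** $Y,M,m,\gamma$, admissible $p$

1. If $\epsilon>1$, **return** $\hat f=0$.
2. Evaluate $f$ on the design of Lemma 3.2(a), at $m$ independent uniform inputs of $Y$, and $\lfloor m/M\rfloor$ times at every input of $Y$. Compute the $\mu_j$ from all these data.
3. If $p\log_2p\ge\gamma$ or $J\le p$, **return** $\hat f=\mu_{j_0}$.
4. Set $K\leftarrow\emptyset$. **For** $j=j_0,\dots,J$:
   - $K\leftarrow K\cup\mathrm{Top}_{N_j}(Y;|\mu_j-\mu_J|)$.
   - For each $x\in K$, let $\bar y_j(x)$ be the mean of $\lceil8(p+j)/\epsilon^2\rceil$ new evaluations at $x$.
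   - $K\leftarrow\mathrm{Top}_{N_j}(K;|\bar y_j-\mu_J|)$.
5. **Return** $\hat f=\bar y_J$ on $K$ and $\hat f=\mu_J$ on $Y\setminus K$.

---

Comparing estimates across smoothing levels is Lepski's idea [15]. Shrinking a candidate set by repeated measurement comes from median elimination [7] and distilled sensing [9]. Large regularization was used for kernel bandits in [24].

**Lemma 3.3.** *Algorithm 1 uses at most $4m$ evaluations, and for all $u\ge1$,*

$$P\Big(\max_{x\in Y}|\hat f(x)-f(x)|>6u\epsilon\Big)\le2^{-p}u^{-2}.$$

The proof is in Appendix B. Running Algorithm 1 in epochs gives the following theorem (proof in Appendix C).

**Theorem 3.4.** *For every kernel and finite domain, there is an algorithm that does not know $T$, predicts a set $S_t(k)$ for every $k$, and has the following property. For all $\|f\|\le1$, $T\ge1$ and $\gamma\ge\max\{\gamma_T,3\}$,*

$$P\Big(\sum_{t=1}^T\max_{1\le k<n}r(S_t(k))\le C\sqrt{T\Psi}\Big)\ge1-\delta.$$

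**Remark 3.5** (Comparison with earlier bounds). Fix $\delta$ and suppose that $\gamma_T\ge3$. Whatever $n$ is, the bound is $\mathcal O(\gamma_T\sqrt T/\log\gamma_T)$, which improves on [19]. The logarithm of the domain size enters only through $\log(1+n/\gamma_T)$. In particular, the bound is $\mathcal O(\sqrt{T\gamma_T})$ when $n=\mathcal O(\gamma_T)$, with neither $\beta_T$ nor $\log n$.

**Remark 3.6** (All horizons at once). The event in [19] covers all $T$. To obtain this, use confidence $\delta/(i+1)^2$ in the epoch with budget $2^i$, and take a union bound over (3) with $u=1$. Theorem 3.4 then holds simultaneously for all $T$, with $\delta/\log_2^2(2T)$ in place of $\delta$ in $L$. If $\max_x\kappa(x,x)=1$, then $\gamma_T\ge\frac12\log(1+T)$, so the bound is still $\mathcal O(\gamma_T\sqrt T/\log\gamma_T)$.

## 4 Active Set Ordering: A Given $k$

### 4.1 Prediction

By (1), a given $k$ requires accuracy at only $2k$ inputs. For use in Sec. 5, we allow the estimates to be interpolated from a subset of the domain.

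**Definition 4.1** (Mesh). Let $\Lambda\ge1$. A $(\Lambda,\eta)$-*mesh* is a set $Y\subset\mathcal X$ with weights $a(x,y)$ such that, for all $x\in\mathcal X$ and $\|f\|\le1$,

$$\sum_{y\in Y}|a(x,y)|\le\Lambda,\qquad\Big|f(x)-\sum_{y\in Y}a(x,y)f(y)\Big|\le\eta.$$

The domain itself is a $(1,0)$-mesh. Replacing $f$ by $-f$ and each set by its complement preserves the regret, so we may assume that $k=k_*$.

### 4.2 Sampling Strategy

---
**Algorithm 2** Focused Mean Prediction

**Require:** a $(\Lambda,\eta)$-mesh $Y$, $m$, $k$, $D\ge\max\{D_m,1\}$

1. Evaluate $f$ on the design of Lemma 3.2(b). Compute $\mu_0$ and set $w\triangleq m/(2D)$.
2. **For** $t=1,\dots,m$:
   - Let $s_t(y)$ and $\Sigma_t(y)$ be the number and the sum of the observations made at $y$ so far in this loop.
   - Let $S_t$ be a top-$k$ set of $x\mapsto\sum_ya(x,y)\dfrac{w\mu_0(y)+\Sigma_t(y)}{w+s_t(y)}$.
   - Draw $x$ uniformly from $S_t$. Evaluate $f$ at one input $y$, chosen with probability $|a(x,y)|/\Lambda$. With the remaining probability, do nothing.
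3. **Return** $S_t$ for an independent uniform $t\in\{1,\dots,m\}$.

---

**Lemma 4.2.** *Let $M\ge\max\{|Y|,D\}$. For all $u\ge1$, the output $S$ of Algorithm 2 satisfies*

$$P\Bigg(r(S)>2\eta+12\Lambda u\sqrt{\frac Dm\log\frac{4M\min\{k_*,D\}}{D\delta}}\Bigg)\le\frac{\delta}{2u^2}.$$

### 4.3 Regret

Define

$$\Psi_k\triangleq\min\Big\{\frac{\gamma L}{\log L},\ \gamma+nL,\ n\log\frac{k_*}{\delta}\Big\}.$$

Using the better of the two procedures in each epoch gives our main upper bound. Appendix D proves it, along with Lemma 4.2.

**Theorem 4.3.** *For every kernel, finite domain and $k$, there is an algorithm that does not know $T$ and satisfies, for all $\|f\|\le1$, $T\ge1$ and $\gamma\ge\max\{\gamma_T,3\}$,*

$$P\Big(R_{T,k}\le C\sqrt{T\min\{T,\Psi_k\}}\Big)\ge1-\delta.$$

The next theorem shows that this is optimal in all five parameters (proof in Appendix E).

**Theorem 4.4.** *Let $T,n,k,\delta,\gamma$ satisfy $\log(1/\delta)\le\gamma\le n\log(1+T/n)$. Then some kernel on $n$ inputs has $\kappa(x,x)\le1$, $\gamma_T\le\gamma$, and*

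$$\mathfrak R(\kappa,\mathcal X)\ge c\sqrt{T\min\{T,\Psi_k\}}.$$

The upper restriction on $\gamma$ loses nothing, since every kernel has $\gamma_T\le\frac n2\log(1+T/n)$.

**Remark 4.5** (The role of $k$). If $n\ge\gamma$, then $\Psi\le\gamma L\le2n\lambda$, so $\Psi_k\ge\Psi/2$ for every $k$. In the worst case over kernels, predicting all top-$k$ sets is then no harder than predicting one maximizer. The factor $\log k$ known from independent arms matters only when $n<\gamma$.

## 5 Matérn and Squared Exponential Kernels

Fix a Matérn kernel of smoothness $\nu>0$ or an SE kernel on $\mathbb R^d$. Constants may now depend on the kernel and on $d$. Let $\mathfrak R_n$ be the supremum of $\mathfrak R(\kappa,\mathcal X)$ over all $\mathcal X\subset[0,1]^d$ of size $n$. Running our procedures on meshes removes the dependence on $n$ (proof in Appendix F).

**Theorem 5.1.** *Let $T\ge C$, $\log(1/\delta)\le\sqrt T$ and $1\le k<n$.*

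*(a) For the Matérn kernel and $n\ge T^{d/(2\nu+d)}$,*

$$\mathfrak R_n\asymp T^{\frac{\nu+d}{2\nu+d}}\big(\log(1/\delta)\big)^{\frac{\nu}{2\nu+d}}.$$

*One algorithm attains the upper bound for all $k$ simultaneously.*

*(b) For the SE kernel and $n\ge G\triangleq(\log T/\log\log T)^d$,*

$$c\sqrt{TG\log\frac{\min\{k_*,G\}}{\delta}}\le\mathfrak R_n\le C\sqrt{TG\Big(\log\frac{\min\{k_*,G\}}{\delta}+\log\log G\Big)}.$$

*Both upper bounds hold on every finite $\mathcal X\subset[0,1]^d$, without knowledge of $T$.*

**Remark 5.2** (The hardest $k$). The bounds in (b) match whenever $k_*\ge\log\log T$. For smaller $k_*$, we leave a factor of at most $\mathcal O(\sqrt{\log\log\log T})$. Remark 4.6 of [19] concerns the worst case over $k$. At fixed $\delta$, part (b) determines it to be

$$\Theta\Big(\sqrt{T(\log T)^d/(\log\log T)^{d-1}}\Big).$$

**Remark 5.3** (Adaptive sampling is necessary). In (a), an algorithm that chooses its sampling inputs in advance has worst-case regret at least $cT^{\frac{\nu+d}{2\nu+d}}(\log T)^{\frac{\nu}{2\nu+d}}$ (Appendix F.3). Hence maximum variance sampling cannot attain the rate in (a) at fixed $\delta$, however it is analyzed.

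## 6 Conclusion

We determined the optimal form of the regret bound for active set ordering in terms of the horizon, the information gain, the domain size, $k$ and the confidence level. Re-evaluating the inputs where posterior means disagree lets one algorithm serve every $k$. For Matérn kernels, the entire ordering can then be predicted at the minimax rate for a single maximizer. Whether MP itself attains these rates remains open.

## A Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Let $2^I\le T<2^{I+1}$. For $0\le i<I$, apply (3) with $b=2^i$ and $u=I-i$. The total failure probability is at most $\frac\delta2\sum_{s\ge1}s^{-2}<\delta$. Outside the failure events, the cumulative loss is at most

$$2+\sum_{i<I}2^{i+1}(I-i)\sqrt{\Phi2^{-i}}\le2+2\sqrt{T\Phi}\sum_{s\ge1}s2^{-s/2}\le2+17\sqrt{T\Phi}.\qquad\square$$

**Lemma 3.2.** We apply the exchange argument for D-optimal designs [8] to a sum of log-determinants. Let $\mathcal J$ be $\{0\}$ or $\{0,1,2,\dots\}$. Choose a design in $Y$ that maximizes the convergent sum $\sum_{j\in\mathcal J}\log\det(I+2^{-j}A)$.

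Removing $x_i$ multiplies $\det V_j$ by $1-v_j(x_i)$. Then inserting $x\in Y$ multiplies it by at least $1+v_j(x)$. Optimality gives

$$\sum_{j\in\mathcal J}\log(1+v_j(x))\le-\sum_{j\in\mathcal J}\log(1-v_j(x_i)).$$

Here $v_j(x)\le1$. Also $v_j(x_i)\le\frac12$, because $V_j\succeq I+\phi_{x_i}\phi_{x_i}^\top$. On these ranges, $\log(1+v)\ge v\log2$ and $-\log(1-v)\le2v\log2$. Averaging over $i$ yields

$$\sum_{j\in\mathcal J}v_j(x)\le\frac2m\sum_{j\in\mathcal J}\operatorname{tr}AV_j^{-1}.$$

For $\mathcal J=\{0\}$, this is (b). For (a), apply $\frac z{1+z}\le2[\log(1+z)-\log(1+z/2)]$ to the eigenvalues $z$ of $2^{-j}A$. The sum over $j\ge0$ telescopes, so

$$\sum_{j\ge0}\operatorname{tr}AV_j^{-1}\le2\log\det(I+A)\le4\gamma_m.$$

Since $v_j(x)$ is nonincreasing in $j$, (a) follows. $\square$

## B Proof of Lemma 3.3

Here and below we use two elementary bounds. A standard Gaussian $Z$ has $P(|Z|>z)\le e^{-z^2/2}$. Also, $e^{-au^2}\le e^{-a}u^{-2}$ for $a,u\ge1$.

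The claim is trivial if $\epsilon>1$. Assume $\epsilon\le1$ and put $\tau\triangleq u\epsilon$.

**Variances.** Enlarging a design decreases $v_j$. Hence, for $j\ge j_0$, Lemma 3.2(a) gives $jv_j\le8\gamma/m$ and $v_j\le8\gamma/(m\log_2p)$ on $Y$. If $M<\gamma/\log_2p$, then $\epsilon\le1$ forces $m\ge M$. The last part of the design then gives $v_j\le1/\lfloor m/M\rfloor\le2M/m$. Therefore

$$(p+j)\,v_j(x)\le\epsilon^2/64\qquad(x\in Y,\ j\ge j_0).\tag{4}$$

Since $2^{j_0}\le p$, (2) gives $|b_{j_0}|\le\epsilon/8$ on $Y$.

**Case 1: $p\log_2p\ge\gamma$.** Let $Z\triangleq\|V_{j_0}^{-1/2}\sum_i\phi_{x_i}\zeta_i\|$, so that $|\xi_{j_0}(x)|\le\sqrt{v_{j_0}(x)}\,Z$. Given the design, $Z$ is a 1-Lipschitz function of the noise. The design has at most $3m$ points, so

$$\mathbb EZ^2=\sum_iv_{j_0}(x_i)\le24\gamma/\log_2p\le24p.$$

Gaussian concentration [3] states that $P(Z>\mathbb EZ+z)\le e^{-z^2/2}$. Thus $Z\le(5+2u)\sqrt p$ except with probability $e^{-2pu^2}\le2^{-p}u^{-2}$. On this event, the error is at most $(6+2u)\epsilon/8\le\tau$.

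In the remaining cases $p\log_2p<\gamma$, so admissibility gives $M\le\gamma2^p<2^{p+4J+4}$.

**Case 2: $J\le p$.** Now $M\le2^{6p}$. By (4), $\max_Y|\xi_{j_0}|\le\tau$ except with probability $Me^{-32pu^2}\le2^{-p}u^{-2}$. The error is then at most $2\tau$.

**Case 3: $J>p$.**

*Budget.* Round $j$ evaluates at most $N_{j-1}+N_j\le6\gamma2^{-j}$ inputs, each at most $9(p+j)/\epsilon^2$ times. Moreover,

$$\sum_{j\ge j_0}(p+j)2^{-j}=2^{1-j_0}(p+j_0+1)\le8.$$

So the loop uses at most $432\gamma/\epsilon^2\le m$ evaluations, and the total is at most $4m$.

*Few inputs have large bias.* We use a leave-one-out argument as in [18]. Let $X_1,\dots,X_m$ be the uniform inputs of line 2, let $X_0$ be an independent copy, and put $V_+\triangleq V_j+\phi_{X_0}\phi_{X_0}^\top$. The Sherman–Morrison formula gives $V_j^{-1}\phi_{X_0}=(1+v_j(X_0))V_+^{-1}\phi_{X_0}$, where $v_j\le1$. Since $V_+$ is symmetric in $X_0,\dots,X_m$,

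$$\mathbb E\,b_j(X_0)^2\le\frac{4\cdot4^j}{m+1}\,\mathbb E\sum_{i=0}^m\langle\phi_{X_i},V_+^{-1}f\rangle^2\le\frac{4\cdot4^j}{m+1}\,\mathbb E\langle f,V_+^{-1}f\rangle\le\frac{4\cdot2^j}{m}.$$

Let $H_j$ be the set of $x\in Y$ with $|b_i(x)|>\tau$ for some $j_0\le i\le j$. These sets increase with $j$ and do not depend on the noise. Also $H_{j_0}=\emptyset$. By Markov's inequality and $m\epsilon^2\ge512\gamma$,

$$\mathbb E|H_j|\le\frac{8\cdot2^jM}{m\tau^2}\le2^{p+j}u^{-2}.$$

*A good event.* For the analysis, generate $\bar y_j(x)$ for every $x\in Y$, whether or not the algorithm requests it. Let $E_j$ be the set of $x\in Y$ with $|\xi_j(x)|>\tau$ or $|\bar y_j(x)-f(x)|>\tau$. Given the design, both variables have variance at most $\epsilon^2/(8(p+j))$. Hence

$$P(x\in E_j\mid\text{design})\le2e^{-4(p+j)u^2}\le\pi_j\triangleq2^{-4(p+j)}u^{-2}.$$

Markov's inequality and union bounds control the failure of the following four conditions.

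1. $E_J=\emptyset$. This fails with probability at most $M\pi_J\le16\cdot2^{-3p}u^{-2}$.
2. $|E_j|<N_j/2$ for $j_0\le j\le J$. This fails with probability at most $\sum_j2M\pi_j/N_j\le4\cdot2^{-3p}u^{-2}$.
3. $E_j\cap H_{j+1}=\emptyset$ for $j_0\le j<J$. This fails with probability at most $\sum_j\pi_j\mathbb E|H_{j+1}|\le4\cdot2^{-3p}u^{-2}$.
4. $|H_J|<N_J/2$. Since $N_J\ge2^{3J}$, this fails with probability at most $2^{1+p-2J}u^{-2}\le2^{-p-1}u^{-2}$.

As $p\ge4$, the sum is at most $2^{-p}u^{-2}$. Suppose that all four conditions hold.

*Every large error is corrected.* Outside $H_J$, we have $|\mu_J-f|\le2\tau$. Outside $H_J\cup E_j$, both scores $|\mu_j-\mu_J|$ and $|\bar y_j-\mu_J|$ are therefore at most $4\tau$. Since $|H_J\cup E_j|<N_j$, each selection in round $j$ includes every candidate whose score exceeds $4\tau$.

Now let $|\mu_J(x)-f(x)|>6\tau$. Then $x\in H_{j+1}\setminus H_j$ for some $j_0\le j<J$. Conditions 1 and 3 show that $x\notin E_i$ for $j\le i\le J$. In particular $|\mu_j(x)-f(x)|\le2\tau$, so $|\mu_j(x)-\mu_J(x)|>4\tau$, and $x$ enters $K$ in round $j$. In every round $i\ge j$, we have $|\bar y_i(x)-\mu_J(x)|>5\tau$, so $x$ stays in $K$.

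Thus the error outside the final $K$ is at most $6\tau$. On the final $K$, it is at most $\tau$ by condition 1. $\square$

## C Proof of Theorem 3.4

For a budget $b\ge4$, run Algorithm 1 with $Y=\mathcal X$, $M=n$ and $m=b/4$. Choose its parameter $\gamma$ to minimize $\Psi$ over $[\max\{\gamma_m,3\},\infty)$. The minimum exists because $\Psi$ is continuous and $\Psi\ge\gamma$. Put $p=\lceil4L\rceil$.

This $p$ is admissible. If $L\ge\log(1+n/\gamma)$, then $n\le\gamma2^p$. Otherwise $p\ge4\gamma/\log\gamma\ge\sqrt\gamma$, and so $p\log_2p\ge\gamma$.

We have $2^{-p}\le\delta/2$, $p\le5L$ and $\log_2p\ge\log L$. Hence $m\epsilon^2\le6\cdot512\,\Psi$. For $b\le T$, this minimized $\Psi$ is at most the one in the theorem, because $\gamma_m\le\gamma_T$.

Predict the top-$k$ sets of $\hat f$. By (1) and Lemma 3.3, the largest of their regrets satisfies (3) with $\Phi=C\Psi$. Lemma 3.1 completes the proof. $\square$

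## D Proofs of Lemma 4.2 and Theorem 4.3

**Lemma 4.2.** Put $K\triangleq2M\min\{k,D\}/D$, and define $\tau>0$ by $w\tau^2/2=u^2\log(2K/\delta)$. Then $w\tau^2\ge2$. The number $q\triangleq e^{-w\tau^2/2}$ satisfies $Kq\le\delta/(2u^2)$. So it suffices to prove

$$P(r(S)>2\eta+6\Lambda\tau)\le Kq.$$

If $w<1$, then $\tau>1$ and this is trivial. Assume $w\ge1$.

Generate in advance the successive noise values $\zeta_{y,1},\zeta_{y,2},\dots$ to be used at $y$ in the loop. For $s\ge0$, let

$$e_{y,s}\triangleq\frac{w\xi_0(y)+\sum_{i\le s}\zeta_{y,i}}{w+s}.$$

Lemma 3.2(b) gives $v_0\le1/w$ on $Y$. By (2), $e_{y,s}$ is centered Gaussian with variance at most $1/(w+s)$, and $|b_0(y)|\le\tau$. Hence the estimate at $y$ after $s$ observations has error at most $\tau+|e_{y,s}|$.

For each real $z$, the process $\exp\big((w+s)(ze_{y,s}-z^2/2)\big)$ is a martingale in $s$ with mean at most 1. As in [1], the maximal inequality gives $P(\sup_s|e_{y,s}|>z)\le2e^{-wz^2/2}$ for $z>0$. Integrating the tails, we obtain

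$$\mathbb E\sup_s(|e_{y,s}|-\tau)_+\le\frac{2q}{w\tau}\le\tau q,\qquad\sum_{s\ge0}\mathbb E(|e_{y,s}|-\tau)_+\le\frac{q}{w\tau}\Big(1+\frac2{\tau^2}\Big)\le w\tau q.\tag{5}$$

Let $\Delta_t(y)\triangleq(|e_{y,s_t(y)}|-\tau)_+$ and

$$U_t\triangleq\sum_{x\in S_t\cup\mathcal S(k)}\ \sum_{y\in Y}|a(x,y)|\Delta_t(y).$$

By (1), $r(S_t)\le2\eta+4\Lambda\tau+2U_t$.

The set $\mathcal S(k)$ is deterministic, so it contributes at most $k\Lambda\tau q$ to $\mathbb EU_t$. The contribution of $S_t$ to $U_t$ is $k\Lambda$ times the conditional expectation, given the past, of $\Delta_t$ at the input evaluated in step $t$. An idle step counts as zero. Each pair $(y,s)$ occurs at most once among these evaluations, because evaluating $y$ increases its count. The second bound in (5) therefore gives

$$\frac1m\sum_{t=1}^m\mathbb EU_t\le k\Lambda\tau q\Big(1+\frac{Mw}m\Big)\le\frac{2kM}D\,\Lambda\tau q.$$

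By Markov's inequality, $U_t>\Lambda\tau$ at the returned index with probability at most $2kMq/D$. This probability is also at most $2Mq$, since every $U_t$ vanishes when $\sup_{y,s}|e_{y,s}|\le\tau$. The smaller of the two bounds is $Kq$. $\square$

**Theorem 4.3.** Apply Lemma 4.2 with $Y=\mathcal X$, $D=M=n$ and $m=b/2$. It gives (3) with $\Phi=Cn\log(k_*/\delta)$. In each epoch, run this procedure or that of Appendix C, whichever has the smaller guarantee. Then (3) holds with $\Phi=C\Psi_k$. Lemma 3.1 and $R_{T,k}\le2T$ give the claim. $\square$

## E Proof of Theorem 4.4

By the symmetry noted in Sec. 4.1, assume $k\le n/2$.

### E.1 Independent Inputs

The first lemma is a version of the lower bound in [13] for Gaussian noise and cumulative regret.

**Lemma E.1.** *Partition $\mathcal X$ into $H,W,Z$ with $|H|=k-s$, $|W|=D$ and $1\le s\le D/2$. For $A\subset W$ with $|A|\in\{s-1,s\}$, let $f_A\triangleq\epsilon\mathbb 1_{H\cup A}$, where $\epsilon>0$. If $T\epsilon^2\le D\log(s/\delta)/10$, then every algorithm has $P_A(R_{T,k}\ge T\epsilon/3)>2\delta$ for some $A$.*

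*Proof.* Suppose not. Let $\hat S$ consist of the $k$ most frequently predicted inputs.

Under $f_A$, a prediction that does not contain $H\cup A$ has regret $\epsilon$. So if $R_{T,k}<T\epsilon/3$, a fraction $g>2/3$ of the predictions contain $H\cup A$. When $|A|=s$, every other input has frequency at most $1-g<g$. When $|A|=s-1$, any two other inputs have total frequency at most $g+2(1-g)<2g$. In both cases $\hat S\supset H\cup A$. Hence $P_A(\hat S\supset H\cup A)\ge1-2\delta$ for all $A$.

Choose uniformly a pair $(A,x)$ with $|A|=s-1$ and $x\in W\setminus A$. Let $F_{A,x}\triangleq\{H\cup A\subset\hat S,\ x\notin\hat S\}$. If $H\cup A\subset\hat S$, then $\hat S$ has just one further element. So the average $\alpha$ of $P_A(F_{A,x})$ is at least $(1-2\delta)\frac{D-s}{D-s+1}\ge0.475$.

For $|A'|=s$, the events $F_{A'\setminus\{x\},x}$ with $x\in A'$ are disjoint, and each implies $A'\not\subset\hat S$. So the average $\alpha'$ of $P_{A\cup\{x\}}(F_{A,x})$ is at most $2\delta/s$.

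The divergence $\mathrm{KL}(P_A\|P_{A\cup\{x\}})$ equals $\epsilon^2/2$ times the expected number of evaluations at $x$ under $P_A$. Its average is at most $T\epsilon^2/(2(D-s+1))\le T\epsilon^2/D$. Data processing and joint convexity now give

$$\frac{T\epsilon^2}D\ge\alpha\log\frac1{\alpha'}-\log2\ge0.475\log\frac s{2\delta}-\log2>\frac1{10}\log\frac s\delta,$$

where the last step uses $s/\delta\ge40$. This is a contradiction. $\square$

### E.2 Correlated Inputs

**Lemma E.2.** *Let $\ell\ge1$, let $D\ge256\ell$ be an integer, and let $N\triangleq\lceil De^{8\ell}\rceil$. There are $g_1,\dots,g_N\in\{\pm1\}^D$, with $\langle g_i,g_j\rangle\le D/2$ for $i\ne j$, that have the following property. Suppose a learner adaptively chooses $T$ vectors $z_t$ with $\|z_t\|\le1$, and under $P_j$ observes $\epsilon\langle z_t,g_j\rangle/\sqrt D+\zeta_t$. If $T\epsilon^2\le D\ell/256$, then every guess $\hat\jmath$ satisfies $\frac1N\sum_jP_j(\hat\jmath=j)\le\frac12$.*

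*Proof.* **Choice of the vectors.** Draw them independently and uniformly. By Hoeffding's inequality, the inner product condition fails with probability at most $\frac12N^2e^{-D/8}\le2D^2e^{-D/16}<\frac12$.

Let $h\triangleq\sqrt{8\ell}$ and

$$\Theta\triangleq\sup_{\|w\|\le1}\frac1N\sum_j(\langle w,g_j\rangle-h)_+.$$

For fixed $w$, each summand has mean at most $\int_h^\infty e^{-z^2/2}dz\le e^{-4\ell}$. The map $z\mapsto(z-h)_+$ is 1-Lipschitz and vanishes at 0. So symmetrization and the contraction inequality [3] give, with independent random signs $\sigma_j$,

$$\mathbb E\Theta\le e^{-4\ell}+\frac2N\mathbb E\Big\|\sum_j\sigma_jg_j\Big\|\le e^{-4\ell}+2\sqrt{D/N}\le3e^{-4\ell}.$$

By Markov's inequality, we can fix vectors that satisfy both the inner product condition and $\Theta\le6e^{-4\ell}$.

**A reference measure.** Let $a\triangleq16\epsilon/\sqrt D$, so that $a^2T\le\ell$. Realize the observations as the unit increments of

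$$dY_t=a\langle z_{\lceil t\rceil},\theta\rangle\,dt+dW_t,\qquad0\le t\le T,$$

where $W$ is a Brownian motion. Write $P^\theta$ for the resulting law, so $P_j=P^{g_j/16}$. The filtration includes the learner's random seed at time 0. Put

$$A_t\triangleq a^2\int_0^tz_{\lceil s\rceil}z_{\lceil s\rceil}^\top ds,\qquad B_t\triangleq a\int_0^tz_{\lceil s\rceil}\,dY_s,\qquad\bar\theta_t\triangleq(I+A_t)^{-1}B_t.$$

Then $\operatorname{tr}A_t\le\ell$. Following the method of mixtures [20], let $Q_v$ be the mixture of $P^\theta$ over $\theta\sim\mathcal N(0,vI)$, and let $Q\triangleq Q_1$. The likelihood ratios at time $t$ are

$$\frac{dP^\theta}{dP^0}=e^{\langle B_t,\theta\rangle-\frac12\theta^\top A_t\theta},\qquad\frac{dQ_v}{dP^0}=\det(I+vA_t)^{-1/2}\,e^{\frac12B_t^\top(v^{-1}I+A_t)^{-1}B_t}.$$

Under $Q$, the process $\bar\theta_t$ is the posterior mean of $\theta$, so it is a martingale. Substituting $B_t=(I+A_t)\bar\theta_t$ gives

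$$\log\frac{dP^\theta}{dQ}=\langle\bar\theta_t,\theta\rangle-\tfrac12\|\bar\theta_t\|^2-\tfrac12(\theta-\bar\theta_t)^\top A_t(\theta-\bar\theta_t)+\tfrac12\log\det(I+A_t)\le\langle\bar\theta_t,\theta\rangle+\frac\ell2.\tag{6}$$

Let $\rho\triangleq\|\bar\theta_T\|$. For $z\ge0$, we have $\frac{1+z}{1+2z}\ge e^{-z}$ and $\frac1{1/2+z}-\frac1{1+z}\ge\frac1{2(1+z)^2}$. Applied to the eigenvalues of $A_T$, these show that $dQ_2/dQ\ge e^{\rho^2/4-\ell/2}$ at time $T$. Taking expectations, and then using Jensen's inequality,

$$\mathbb E_Qe^{\rho^2/4}\le e^{\ell/2},\qquad\mathbb E_Q\rho\le\sqrt{2\ell}.\tag{7}$$

**Few likelihood ratios become large.** The process $X_{j,t}\triangleq(\langle\bar\theta_t,g_j\rangle/16-\ell)_+$ is a nonnegative $Q$-submartingale. Taking $w$ in the direction of $\bar\theta_T$ in the definition of $\Theta$ gives

$$\frac1N\sum_jX_{j,T}\le\frac{\rho\,\Theta}{16}+\Big(\frac{\rho h}{16}-\ell\Big)_+.$$

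Use $\rho h/16\le\rho^2/24+3\ell/16$ and $z_+\le e^{6z}/6$. By (7),

$$\frac1N\sum_j\mathbb E_QX_{j,T}\le\tfrac38\sqrt{2\ell}\,e^{-4\ell}+\tfrac16e^{\ell/2+9\ell/8-6\ell}\le\ell e^{-4\ell}.$$

Let $\tau_j$ be the first time that the continuous process $dP_j/dQ$ reaches $e^{2\ell}$. On $\{\tau_j\le T\}$, (6) gives $X_{j,\tau_j}\ge\ell/2$. Doob's inequality therefore yields $\frac1N\sum_jQ(\tau_j\le T)\le2e^{-4\ell}$.

By continuity and optional stopping, $P_j(\tau_j\le T)=e^{2\ell}Q(\tau_j\le T)$. Also $P_j(\hat\jmath=j,\ \tau_j>T)\le e^{2\ell}Q(\hat\jmath=j)$. Hence

$$\frac1N\sum_jP_j(\hat\jmath=j)\le2e^{-2\ell}+\frac{e^{2\ell}}N\le3e^{-2\ell}<\frac12.\qquad\square$$

### E.3 Choice of the Kernel

We specify kernels by feature vectors. If these lie in $\mathbb R^{D+1}$ and have squared norms at most $\rho$, concavity of the logarithm gives

$$\gamma_T\le\frac{D+1}2\log\Big(1+\frac{T\rho}{D+1}\Big).\tag{8}$$

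Let $V$ be the supremum of $\mathfrak R^2/T$ over the kernels allowed in the theorem. We show that $V\ge c\min\{T,\Psi_k\}$. Note that $\gamma\le T$. Put $\lambda'\triangleq L-\lambda$.

**Case 1: $\lambda'\ge512\lambda$.** Take

$$\ell=\lambda'/512,\qquad D=\lfloor\gamma/\log\lambda'\rfloor,\qquad\epsilon^2=\min\{1/2,\ D\ell/(256T)\}.$$

Since $\lambda'\le\gamma/\log\gamma\le\gamma$, we have $D\ge\lambda'/2=256\ell$. Thus Lemma E.2 applies, and

$$N\le2\gamma e^{\lambda'/64}\le\gamma(e^{\lambda'}-1)/2\le n/2.$$

Give $N$ inputs the features $\sqrt2\epsilon(g_i/\sqrt D,0)$. Give $k-1$ further inputs the feature $\sqrt2\epsilon(0,1)$, and the rest the feature 0. Then $\kappa(x,x)\le1$, and (8) gives $\gamma_T\le D\log\lambda'\le\gamma$.

The unit vector $(g_j/\sqrt D,1)/\sqrt2$ defines a function equal to $\epsilon$ at input $j$ and at the $k-1$ further inputs. It is at most $\epsilon/2$ elsewhere. If $R_{T,k}<T\epsilon/4$, then a majority of the predictions equal its top-$k$ set, which identifies $j$. Evaluations outside the first $N$ inputs do not depend on $j$, so they can be simulated with $z_t=0$. Lemma E.2 gives $P_j(R_{T,k}\ge T\epsilon/4)\ge\frac12$ for some $j$. Hence

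$$V\ge T\epsilon^2/16\ge c\min\{T,\gamma L/\log L\}.$$

**Case 2: $\lambda'<512\lambda$.** Let $z\triangleq\min\{n,\gamma/\log\lambda\}$. Since $\gamma\ge\lambda$, we have $z\ge2$. As $L\le513\lambda$,

$$\Psi_k\le513\lambda z+\min\{\gamma,n\log k\}.\tag{9}$$

Indeed, use the first term of $\Psi_k$ if $z<n$, and the other two if $z=n$.

Let $1\le s\le k$ and $2s\le D\le n-k+s$. Partition $\mathcal X$ as in Lemma E.1, and put

$$\epsilon^2=\min\{1/(2s),\ D\log(s/\delta)/(10T)\}.$$

Let $e_0$ and $(e_x)_{x\in W}$ be orthonormal. Use the feature $\epsilon\sqrt{s+1}\,e_x$ at $x\in W$, the feature $\epsilon\sqrt{s+1}\,e_0$ on $H$, and 0 on $Z$. Then $\kappa(x,x)\le1$ and $\|f_A\|\le1$. By (8) and Lemma E.1,

$$\gamma_T\le\frac{3D}4\log\Big(1+\frac s5\log\frac s\delta\Big),\qquad\frac{\mathfrak R^2}T\ge c\min\Big\{\frac Ts,\ D\log\frac s\delta\Big\}.\tag{10}$$

First take $s=1$ and $D=1+\lfloor z/2\rfloor\le z$. Then $\gamma_T\le z\log\lambda\le\gamma$, so

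$$V\ge c\min\{T,\lambda z\}.\tag{11}$$

By (9) and (11), it remains to show that $V\ge c\min\{\gamma,n\log k\}$. If $\gamma\le n\log\lambda$, this follows from (11), because $\lambda z\ge\gamma$ and $T\ge\gamma$.

Otherwise let $u\triangleq\gamma/n>\log\lambda>1$. Take $s=\min\{k,\lfloor e^{u/3}\rfloor\}$ and $D=s+\lfloor n/2\rfloor\le n$. Then $s\log(s/\delta)\le e^{u/3}(u/3+e^u)\le2e^{4u/3}$, so (10) gives $\gamma_T\le\frac{3n}4\cdot\frac{4u}3=\gamma$.

The assumption on $\gamma$ means that $T\ge n(e^u-1)$. Hence $T/s\ge n(e^u-1)e^{-u/2}\ge nu=\gamma$. Finally, $D\log(s/\delta)\ge\frac n2\min\{\log k,u/3\}$. The second bound in (10) completes the proof. $\square$

## F Proof of Theorem 5.1

We use two results of Janz et al. [11, Corollaries 3 and 7, Proposition 14], which hold uniformly over designs in $[0,1]^d$:

- For the Matérn kernel, $\gamma_m\le Cm^{d/(2\nu+d)}$.
- For the SE kernel and large $m$, $D_m\le C(\log m/\log\log m)^d$.

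Recall also that the unit ball of the RKHS on $\mathcal X$ consists of the restrictions of functions in the unit ball on $\mathbb R^d$.

### F.1 Meshes

Given an $N$-dimensional space of functions on a finite set, choose $N$ points that maximize the absolute determinant of the evaluation matrix of a basis. These are *Fekete points*. By Cramer's rule, every $P$ in the space satisfies $P(x)=\sum_ya(x,y)P(y)$, where $y$ ranges over these points and $|a(x,y)|\le1$. If weights with $\ell_1$ norm at most $\Lambda$ reproduce a polynomial within $\eta_0$ of $f$, they reproduce $f$ within $(1+\Lambda)\eta_0$.

**Matérn kernel.** The spectral density is of order $(1+\|\omega\|^2)^{-\nu-d/2}$. Split $f$ at frequency $\|\omega\|=q$, for an integer $q\ge1$. By Cauchy–Schwarz, the high-frequency part is bounded by $Cq^{-\nu}$. Likewise, the derivatives of order $s=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $Cq^{s-\nu}$. By Taylor's theorem, on each cube of side $1/q$, the function $f$ is within $Cq^{-\nu}$ of a polynomial of degree less than $s$.

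Divide $[0,1]^d$ into $q^d$ such cubes. In each one, take Fekete points for these polynomials restricted to the inputs it contains. This gives a $(C,Cq^{-\nu})$-mesh of size at most $Cq^d$.

**SE kernel.** Let $l$ be the length scale and $q\ge3$. The spectral measure is $\mathcal N(0,l^{-2}I)$. By Cauchy–Schwarz, directional derivatives of $f$ of order $q$ are bounded by $l^{-q}\sqrt{(2q-1)!!}\le l^{-q}\sqrt{2^qq!}$. So on $[0,1]^d$, the function $f$ is within $C^q/\sqrt{q!}$ of a polynomial of degree at most $q$.

We follow the construction of [2, Proposition 23]. Let $s=\lceil\log q\rceil$, and let $Y$ be Fekete points for the polynomials of degree at most $sq$ restricted to $\mathcal X$. Then $|Y|\le(sq+1)^d\le q^{2d}$. Applying the interpolation formula to $P^s$, where $\deg P\le q$, gives

$$\max_{\mathcal X}|P|\le|Y|^{1/s}\max_Y|P|\le e^{2d}\max_Y|P|.$$

By the Hahn–Banach theorem, there are weights on $Y$ with $\ell_1$ norm at most $e^{2d}$ that reproduce all such $P$. This gives an $(e^{2d},C^q/\sqrt{q!})$-mesh of size at most $C(q\log q)^d$.

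### F.2 Upper Bounds

**(a)** Let $\alpha\triangleq\nu/(2\nu+d)<\frac12$ and $s\triangleq2\lceil\lambda\rceil+1$. For a budget $b$, let $m=\lfloor b/(4s)\rfloor$. If $m\ge1$, take the mesh $Y$ with $q=\lceil m^{1/(2\nu+d)}\rceil$. Run Algorithm 1 on it $s$ times independently, with $M=|Y|$, $\gamma=\max\{\gamma_m,M\}$ and $p=4$. This $p$ is admissible, and $\epsilon+\eta\le Cm^{-\alpha}$.

The pointwise median of the outputs has error above $6u\epsilon$ on $Y$ only if at least half of the runs do. By Lemma 3.3, this has probability at most

$$2^s(16u^2)^{-s/2}=(2u)^{-s}\le\delta/(2u^2).$$

Extend the median to $\mathcal X$ with the mesh weights. By (1), outside this event all its top-$k$ sets have regret at most $Cu(\lambda/b)^\alpha$. The same bound is trivial if $m=0$. Thus (3) holds for all $b\le T$ with $\Phi=CT(\lambda/T)^{2\alpha}$, and Lemma 3.1 applies.

**(b)** For large $b$, take $q=\lceil C\log b/\log\log b\rceil$, with $C$ large enough that the mesh has $\eta\le b^{-1/2}$. Apply Lemma 4.2 with $m=b/2$, $D=Cq^d\ge D_m$ and $M=CD(\log q)^d$. For $b\le T$, it gives (3) with

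$$\Phi=CG\big(\log(\min\{k_*,G\}/\delta)+\log\log G\big).$$

Lemma 3.1 again applies.

### F.3 Lower Bounds

By symmetry, assume $k\le n/2$.

**(a)** We use bump functions as in [4, 21]. Let $D=\lfloor\frac12(T/\lambda)^{d/(2\nu+d)}\rfloor$, so that $2\le D\le n/2$. Choose $D+2$ disjoint balls of radius $w\asymp D^{-1/d}$ in $[0,1]^d$.

Fix a smooth function supported in the open unit ball and equal to 1 near the origin. The RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. Hence the rescaling of this function to a ball of radius $w$ has norm at most $Cw^{-\nu}$.

Let $W$ be the centers of $D$ of the balls. Put the $k-1$ inputs of $H$ where the bump of another ball equals 1. Put the remaining inputs $Z$ in the last ball. For $s=1$, each $f_A$ of Lemma E.1 is the restriction of a sum of at most two bumps of height $\epsilon$.

With $\epsilon=cD^{-\nu/d}$ and $c$ small, we have $\|f_A\|\le1$ and $T\epsilon^2\le D\lambda/10$. Therefore $\mathfrak R_n\ge T\epsilon/3\ge cT(\lambda/T)^\alpha$.

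**Remark 5.3.** Use the same construction with $D=\lfloor\frac12(T/\log T)^{d/(2\nu+d)}\rfloor$. If the sampling inputs are chosen in advance and $c$ is small, then

$$\frac1D\sum_{x\in W}\mathrm{KL}(P_{\{x\}}\|P_\emptyset)\le\frac{T\epsilon^2}{2D}\le\frac14\log D.$$

For large $T$, Fano's inequality shows that a uniformly random $x\in W$ is identified with probability at most $\frac12$. Regret below $T\epsilon/2$ would identify it by majority vote. This proves the remark.

**(b)** Let $q=\lfloor c\log T/\log\log T\rfloor$. In one dimension, the functions $e^{-x^2/(2l^2)}x^i/(l^i\sqrt{i!})$ are orthonormal in the RKHS [22]. For $z$ in the grid $\{1/q,\dots,1\}$, define

$$\psi_z(x)\triangleq e^{(z^2-x^2)/(2l^2)}\prod_{z'\ne z}\frac{x-z'}{z-z'},$$

where $z'$ ranges over the grid. This function equals 1 at $z$ and 0 at the other grid points. The coefficients of the product have absolute sum at most $(2q)^q$, so $\|\psi_z\|\le q^{Cq}$. Tensor products give functions $\psi_z$ with the same properties on the grid $\{1/q,\dots,1\}^d$. For $c$ small, the sum of their norms is at most $T^{1/8}$, and $q^d\le n/2$.

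Reserve two grid points $x_H$ and $x_Z$. Let $W$ consist of the other $D=q^d-2\asymp G$ points. Take

$$s=\min\{k,\lfloor D/2\rfloor\},\qquad\epsilon^2=\frac{D\log(s/\delta)}{10T}.$$

Since $\lambda\le\sqrt T$, we have $\epsilon\le T^{-1/8}$ for large $T$. So $\tilde f_A\triangleq\epsilon(\psi_{x_H}+\sum_{x\in A}\psi_x)$ has norm at most 1.

Place the $k-s$ inputs of $H$ near $x_H$, and the remaining inputs $Z$ near $x_Z$. By continuity, they can be chosen distinct and so close to these points that, for all $A$,

$$\max_{\mathcal X}|\tilde f_A-f_A|\le\min\{\epsilon/12,\ \delta/\sqrt T\}.$$

By Pinsker's inequality, the laws of the interaction under $\tilde f_A$ and $f_A$ are within $\delta$ in total variation. For any sequence of predictions, the two cumulative regrets differ by at most $T\epsilon/6$. By Lemma E.1, every algorithm therefore has $P(R_{T,k}\ge T\epsilon/6)>\delta$ under some $\tilde f_A$. Hence

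$$\mathfrak R_n\ge\frac{T\epsilon}6\ge c\sqrt{TG\log\frac{\min\{k,G\}}\delta}.\qquad\square$$
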